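\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newenvironment{informal}[1]{\par\medskip\noindent\textbf{#1 (informal).}\itshape}{\par\medskip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}

\begin{document}
\title{How Much Randomness Does a Negligible Error Save\\ in Repeated Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hub\'a\v{c}ek, Naor and Ullman showed that exact equilibria of an $n$-stage repeated game need $\Omega(n)$ random bits if all equilibria of the stage game are mixed and yield the minmax payoffs. For two-player zero-sum games they showed that even a negligible error does not help efficient players, unless one-way functions exist.

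We show that the second result does not extend to the class covered by the first, and we determine where a negligible error helps. Every finite game is of one of two explicitly described kinds. Either its repetition has $\eps$-Nash equilibria using $O(\log(1/\eps))$ coins for every horizon, or for some constant $C$ every $n^{-C}$-Nash equilibrium needs $\Omega(n)$ bits from some player. Games of the first kind have computational equilibria with any $\omega(\log n)$ coins, unconditionally. For games of the second kind, computational equilibria with $o(n)$ coins imply $\NP\not\subseteq\Ppoly$.

We also find the optimal robust form of the linear lower bound. For its class of games and error $\eps\le n^{-2}$, the entropy needed is $\Omega(\min\{n,\log(1/\eps)\})$ with two players and $\Omega(\min\{n,\log\log(1/\eps)\})$ in general. Both bounds are attained, the second by a three-player game.
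\end{abstract}

\tableofcontents

\section{Introduction}
A game without a pure equilibrium forces its players to randomize, and repeating a mixed equilibrium $n$ times costs them a linear number of random bits. Budinich and Fortnow~\cite{BF} showed that this cost is unavoidable in matching pennies. Hub\'a\v{c}ek, Naor and Ullman~\cite{HNU} extended the lower bound to all games in which every Nash equilibrium gives every player her minmax payoff. We call these \emph{minmax games}. They include the two-player zero-sum games and many others.

The general bound of~\cite{HNU} is proved by backward induction, and it concerns exact equilibria. In the computational setting one has to allow a negligible error. Efficient players can then replace their coins by the output of a pseudorandom generator. For two-player zero-sum games, \cite{HNU} prove a converse: equilibria with sub-linear randomness imply one-way functions.

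It is natural to expect the same converse for all minmax games. We show that many of them need no cryptography, because the negligible error alone removes almost all of the cost. One such game is the example that \cite[Figure~1]{HNU} give of a non-zero-sum game requiring much randomness. Its exact equilibria need $n$ bits from each player. Yet $\log^2 n$ coins suffice for an equilibrium in which even a computationally unbounded deviator gains a negligible amount. We characterize the finite games in which such savings are possible.

\subsection{Our Results}
Throughout, the stage game is finite and fixed, and constants may depend on it. We consider Nash equilibria and do not require subgame perfection.

\paragraph{A dichotomy for all finite games.}
In Section~\ref{sec:main} we define a condition on the stage game, which we call \emph{frugality}. It is simplest when some feasible payoff profile strictly exceeds the minmax profile in every coordinate. Such a game is frugal exactly when some feasible payoff profile gives every player at least her minmax level in \emph{pure} strategies.

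\begin{informal}{Theorems~\ref{thm:upper} and~\ref{thm:lower}}
If a game is frugal, then its $n$-stage repetition has $\eps$-Nash equilibria using $O(\log(1/\eps))$ coins, for all $n$. Otherwise there is a constant $C$ such that, for large $n$, some player uses $\Omega(n)$ bits in every $n^{-C}$-Nash equilibrium.
\end{informal}

The upper bound counts the coins used off the equilibrium path as well. If only the randomness on the path is counted, the same dichotomy holds with a condition that we call \emph{weak frugality}.

\paragraph{When hardness assumptions are needed.}
The same conditions govern efficient players.

\begin{informal}{Theorem~\ref{thm:comp}}
A frugal game has computational Nash equilibria with any $\omega(\log n)$ coins. In every other game, computational Nash equilibria with $o(n)$ coins imply $\NP\not\subseteq\Ppoly$. If non-uniform almost one-way functions do not exist, then a two-player game has computational Nash equilibria with $o(n)$ entropy on the path if and only if it is weakly frugal.
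\end{informal}

For two players and randomness on the path, the last statement says exactly how far \cite[Corollary~1]{HNU} extends. For the remaining non-frugal games we do not derive one-way functions. Our argument there predicts the opponents long after a deviation, which is also the difficulty in the problem of strong exploitation posed in \cite[Section~5.2]{HNU}.

\paragraph{The optimal robust lower bound.}
For minmax games we determine how much of \cite[Theorem~1]{HNU} survives an error.

\begin{informal}{Theorems~\ref{thm:rates} and~\ref{thm:three}}
In a minmax game with no pure equilibrium, an $\eps$-Nash equilibrium with $\eps\le n^{-2}$ needs entropy $\Omega(\min\{n,\log\log(1/\eps)\})$. Some three-player game attains this bound. With two players the bound improves to $\Omega(\min\{n,\log(1/\eps)\})$, which every frugal game in the class attains.
\end{informal}

In particular, there is a three-player game in which exact equilibria need entropy $n$, while error $2^{-n}$ needs only entropy $\Theta(\log n)$.

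\subsection{Other Related Work}
Arthaud~\cite{Art} continued the study of exact equilibria, giving a characterization of the games that need constant entropy and a 0--1 law between constant and linear entropy. Our dividing line is a different one, since frugal games can need linear entropy for exact equilibria. Bounded entropy in zero-sum games was studied by Neyman and Okada~\cite{NO} and by Valizadeh and Gohari~\cite{VG}.

The fragility of backward induction is well known. Radner~\cite{Rad} obtained cooperation with error $O(1/n)$, which is not negligible. Kreps, Milgrom, Roberts and Wilson~\cite{KMRW} obtained it from a small doubt about the opponent's type. Closest to our construction is the work of Neyman~\cite{Ney}, who showed that an exponentially small departure from common knowledge of the horizon suffices. We too use a random horizon with an exponentially small tail. Here the game is unchanged, so the players must generate the horizon themselves, with few coins and with negligible incentive to bias it. Beno\^{\i}t and Krishna~\cite{BK} give a unified account of the folk theorems.

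Several of our tools are borrowed. These are jointly controlled lotteries~\cite{AM}, promised payoffs as a state variable~\cite{APS}, continuation payoffs that make a mixing player indifferent~\cite{FM}, statistical tests of mixed play~\cite{Gos}, and sampling by nested intervals~\cite{HH}. Gonz\'alez-D\'{\i}az~\cite{GD} builds up the set of players who can be disciplined, starting from the stage equilibria. Our definition resembles his, but takes the \emph{largest} set that can sustain itself. This set can contain all players even when his process cannot start.

\section{Notation and Background}
\subsection{Game Theoretic Background}
Let $G=\langle N,(A_i),(u_i)\rangle$ be a finite game with $k\ge2$ players, and let $A=\prod_iA_i$. A \emph{stage profile} is an element $\alpha\in\prod_i\Delta(A_i)$. Put
\[
b_i(\alpha)=\max_{a_i}u_i(a_i,\alpha_{-i}),\qquad g_i=b_i-u_i,\qquad
d_i(\alpha)=\sum_{a_i}\alpha_i(a_i)\,|u_i(a_i,\alpha_{-i})-u_i(\alpha)| .
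\]
Thus $g_i(\alpha)=0$ means that player $i$ best responds, and $d_i(\alpha)=0$ means that she is indifferent among the actions she uses. Her \emph{minmax payoff} is $v_i=\min_\alpha b_i(\alpha)$ and her \emph{pure minmax payoff} is $w_i=\min_{a\in A}b_i(a)$. We shift the payoffs so that
\[
v_i=0\quad\text{for all }i .
\]
Hence $b_i\ge0$ everywhere. Let $U=\max_{i,a}|u_i(a)|$. To \emph{minmax} player $i$ is to play a fixed $\alpha_{-i}$ with $b_i=0$. A payoff profile is \emph{feasible} if it lies in $\conv u(A)$.

In the repeated game $G^n$ all past actions are observed, and the payoff is the average over the $n$ stages. A strategy profile is an \emph{$\eps$-Nash equilibrium} if no unilateral deviation gains more than $\eps$. In proofs we work with \emph{total} payoffs, for which the allowed gain is $n\eps$.

\paragraph{Measures of randomness.}
A strategy \emph{uses $s$ coins} if it is a deterministic function of the history and a private uniform seed $r_i\in\{0,1\}^s$. We identify it with the equivalent behavioral strategy $\sigma_i$. Following~\cite{HNU}, the \emph{entropy} of $\sigma_i$ is the maximum, over terminal histories, of the sum of the Shannon entropies $H(\sigma_i(h))$ at its proper prefixes $h$. The \emph{effective entropy} in a profile $\sigma$ takes this maximum only over histories of positive probability. Logarithms are binary.

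Our lower bounds hold for smaller quantities. Let $h^t$ be the history after $t$ stages, and let $\alpha^t=\sigma(h^{t-1})$ be the random stage profile used at stage $t$. Define
\[
\bar H_i(\sigma)=\E_\sigma\sum_{t=1}^nH(\alpha_i^t),\qquad
H^*(\sigma_i)=\max_{\tau_{-i}}\bar H_i(\sigma_i,\tau_{-i}).
\]
The second quantity is the strategic entropy of Neyman and Okada~\cite{NO}. Clearly $\bar H_i$ is at most the effective entropy, and $H^*$ is at most the entropy. Also $H^*(\sigma_i)\le s$ if $\sigma_i$ uses $s$ coins. Indeed, $H(a_i^t\mid h^{t-1})\le I(r_i;a^t\mid h^{t-1})$, and the right sides sum to $I(r_i;h^n)\le s$.

\subsection{Cryptographic Background}
As in~\cite{HNU}, efficient strategies are families of polynomial-size circuits. A \emph{computational Nash equilibrium} is a profile of efficient strategies from which every efficient deviation gains a negligible function of $n$.

Our assumptions are non-uniform as well. We say that \emph{almost one-way functions do not exist} if every polynomial-size circuit family $\{f_n\}$ can be inverted on a random input, with probability $1/\mathrm{poly}(n)$ for all large $n$, by polynomial-size circuits. We use two sampling results, in which $p$ is an arbitrary polynomial.
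\begin{itemize}
\item (Impagliazzo and Luby~\cite{IL}.) If almost one-way functions do not exist, then every such $\{f_n\}$ has randomized polynomial-size circuits $I_n$ for which $(r,f_n(r))$ and $(I_n(f_n(r)),f_n(r))$, with $r$ uniform, have statistical distance at most $1/p(n)$ for all large $n$.
\item (Jerrum, Valiant and Vazirani~\cite{JVV}.) Given a satisfiable circuit of size $n$, a probabilistic polynomial-time algorithm with an $\NP$ oracle can sample a uniform satisfying assignment, up to statistical distance $1/p(n)$.
\end{itemize}

\subsection{Geometric Background}
We use three classical results.
\begin{itemize}
\item (\L ojasiewicz; see \cite[Corollary~2.6.7]{BCR}.) Let $f$ and $\rho\ge0$ be continuous semialgebraic functions on a compact semialgebraic set. If $f$ vanishes wherever $\rho$ does, then $|f|\le C\rho^c$ for some $C$ and $c\in(0,1]$.
\item (Hoffman~\cite{Hof}.) For a fixed feasible finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point.
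\item (Browder~\cite{Bro}; see also~\cite{SS}.) Let $X\subseteq\RR^m$ be nonempty, compact and convex, and let $f:[0,1]\times X\to X$ be continuous. Then $\{(t,x):f(t,x)=x\}$ has a connected subset that projects onto $[0,1]$.
\end{itemize}

\section{Low-Randomness Approximate Equilibria of Finitely Repeated Games}\label{sec:main}

\begin{figure}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{r|c|c|c|}
\multicolumn{1}{r}{}&\multicolumn{1}{c}{Cooperate}&\multicolumn{1}{c}{Heads}&\multicolumn{1}{c}{Tails}\\\cline{2-4}
Cooperate&$3,3$&$-3,6$&$-3,6$\\\cline{2-4}
Heads&$6,-3$&$1,-1$&$-1,1$\\\cline{2-4}
Tails&$6,-3$&$-1,1$&$1,-1$\\\cline{2-4}
\end{tabular}
\caption{The game of \cite[Figure~2]{HNU} without its punishment action.}\label{fig:ex}
\end{figure}

\paragraph{A minmax game that needs no cryptography.}
Cooperation is strictly dominated in Figure~\ref{fig:ex}. The only equilibrium is that of matching pennies, and it pays the minmax profile $(0,0)$. By \cite[Theorem~1]{HNU}, exact equilibria of $G^n$ need entropy $n$ from each player.

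Now let the players cooperate for $n-3J$ stages and then play $J$ rounds of three stages. A round consists of two stages of cooperation and one of fair pennies. Unless the two pennies match, cooperation stops and fair pennies are played to the end. A player who fails to cooperate when required faces Heads up to stage $n-3J$ and fair pennies afterwards. Each player uses $3J$ coins.

Neither player can raise the probability of a match above $1/2$. A defection gains $3$ at once. Before the last round it also forfeits at least $3$, since at least one further round, worth $6$, would have followed with probability at least $1/2$. The last round is reached with probability at most $2^{1-J}$. Hence no deviation gains more than $6\cdot2^{-J}$ in total, which is negligible for $J=\omega(\log n)$.

\medskip
In a general game the rewarding profiles may be mixed, some players may be impossible to reward, and the stage equilibria may offer no usable lottery. The next definitions identify the profiles that can be used.

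\subsection{Frugal Games}
For $S,V\subseteq N$ let
\[
\rho_{S,V}=\sum_{i\notin S}g_i+\sum_{i\notin V}d_i,\qquad M(S,V)=\{\alpha:\rho_{S,V}(\alpha)=0\}.
\]
Informally, the players of $S$ have something to lose, so they need not best respond. The payoffs of the players of $V$ can be varied, so they can be compensated for mixing. The set $M(S,V)$ grows with $S$ and $V$, and it contains all Nash equilibria of $G$.

\begin{definition}[self-supporting pair]
The pair $(S,V)$ is \emph{self-supporting} if $u_i$ is non-constant on $M(S,V)$ for every $i\in V$, and some $x\in\conv u(M(S,V))$, called a \emph{witness}, has $x_i>0$ for all $i\in S$.
\end{definition}

\begin{lemma}\label{lem:max}
There is a self-supporting pair $(S^*,V^*)$ that contains every other one coordinatewise. On $M=M(S^*,V^*)$, the payoff $u_i$ is zero for $i\notin S^*$ and constant for $i\notin V^*$. In particular $V^*\subseteq S^*$.
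\end{lemma}
\begin{proof}
The pair $(\emptyset,\emptyset)$ is self-supporting. Every witness is nonnegative, because $u_i=b_i\ge0$ on $M(S,V)$ for $i\notin S$. So the union of two self-supporting pairs is self-supporting, with the average of their witnesses. This gives the largest pair.

If $i\notin S^*$ and $u_i(\alpha)>0$ for some $\alpha\in M$, then moving the witness slightly towards $u(\alpha)$ lets us add $i$ to $S^*$. If $i\notin V^*$ and $u_i$ is non-constant on $M$, then we can add $i$ to $V^*$. Both contradict maximality.
\end{proof}

\begin{definition}[frugal game]
Let $F=\conv u(A\cap M)$, the possibly empty convex hull of the payoffs of the pure profiles in which all players outside $S^*$ best respond. The game is \emph{frugal} if some $p\in F$ satisfies $p\ge w$. It is \emph{weakly frugal} if some $p\in F$ satisfies $p\ge v=0$.
\end{definition}

If some feasible payoff profile is strictly positive, then $(N,\emptyset)$ is self-supporting and $F$ is the whole feasible set. So the game in Figure~\ref{fig:ex}, where $w=(1,1)$, is frugal. So is the game in \cite[Figure~1]{HNU}, where $w=(0,0)$ and $\frac23(1,0)+\frac13(-1,1)$ is feasible and positive. In a two-player zero-sum game a nonnegative witness must be zero, so $S^*=\emptyset$. Such a game is weakly frugal only if it has a pure equilibrium.

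\subsection{Equilibria with Few Coins}
\begin{theorem}\label{thm:upper}
For every weakly frugal game $G$ there is a constant $C$ with the following property. For all $n$ and $0<\eps\le1/2$, the game $G^n$ has an $\eps$-Nash equilibrium, implemented by circuits of size $\mathrm{poly}(n,\log(1/\eps))$, in which every strategy has effective entropy at most $C\log(1/\eps)$. If $G$ is frugal, then the entropy of every strategy and the number of coins it uses are also at most $C\log(1/\eps)$.
\end{theorem}

A pure equilibrium can simply be repeated, so in this subsection we assume that $G$ has none. Write $S,V$ for $S^*,V^*$, fix a Nash equilibrium $\nu$ of $G$, and put
\[
\bar u=u-u(\nu),\qquad L=\operatorname{span}\bar u(M),\qquad S_0=\{i\in S:u_i(\nu)=0\}.
\]
Lemma~\ref{lem:max} gives $S_0\subseteq V$. It also shows that vectors of $L$ vanish outside $V$, and that
\begin{equation}\label{eq:outside}
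\bar u_i(a_i,\alpha_{-i})=0\qquad\text{for }\alpha\in M,\ i\notin V,\ a_i\in\supp\alpha_i .
\end{equation}

The equilibrium will end with a scheme in which the players are always owed a reward. Part of the debt is paid by playing fixed sequences of profiles, called \emph{blocks}. When the debt gets small, a fair lottery either cancels it or enlarges it.

\begin{lemma}\label{lem:blocks}
There are finite nonempty sequences $B_1,\dots,B_\kappa$ of profiles in $M$ whose total $\bar u$-payoffs $x^1,\dots,x^\kappa$ span $L$ and have the following property. For each $i\in V$, the numbers $x_i^1,\dots,x_i^\kappa$ are nonzero and have a common sign, which is positive if $i\in S_0$.
\end{lemma}
\begin{proof}
Choose finitely many profiles of $M$ whose $\bar u$-payoffs span $L$ and whose $u$-payoffs contain a witness in their convex hull. Consider the positive weights on them for which the weighted sum of the $\bar u$-payoffs is positive on $S_0$. These form a nonempty open cone. For $i\in V$, coordinate $i$ of the sum vanishes only on a hyperplane of weights. Choose integer weights in the cone and off these hyperplanes, and let $B_1$ list the profiles with these multiplicities.

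For each chosen profile, form one more block from that profile and a large number of copies of $B_1$. These blocks have the signs of $B_1$ on $V$, and together with $B_1$ they span $L$.
\end{proof}

A \emph{state} $z\in\RR^\kappa$ represents the debt $P(z)=\sum_rz_rx^r$. The next lemma is proved in Appendix~\ref{app:lottery}.

\begin{lemma}[lottery]\label{lem:lottery}
There are constants $q_0,K_1,D>0$ and a set $W\subseteq A$ with the following property. For every $z\in[K_1,\infty)^\kappa$ there are a profile $\lambda\in M$ with $q:=\Pr_\lambda[W]\in[q_0,1-q_0]$ and vectors $e(a)\in[-D,D]^\kappa$ such that, with
\[
z'(a)=z/q+e(a)\ \text{ for }a\in W,\qquad z'(a)=0\ \text{ for }a\notin W,
\]
the following hold.
\begin{enumerate}
\item[(a)] $\bar u_i(a_i,\lambda_{-i})+\E_\lambda[P_i(z'(a))\mid a_i]=P_i(z)$ for all $i\in N$ and $a_i\in\supp\lambda_i$.
\item[(b)] $\Pr_\lambda[W\mid a_i]\le1-q_0$ for all $i\in V$ and $a_i\in\supp\lambda_i$.
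\item[(c)] The support of $\lambda$ does not depend on $z$. On any bounded set of states, $\lambda$ and $e(a)$ are Lipschitz functions of $z$ that can be computed to within $2^{-s}$ by circuits of size $\mathrm{poly}(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first treat a frugal game, with $p\in F$ and $p\ge w$. The profile has a main phase of $n'=n-T$ stages and an endgame of $T=cJ$ stages. Here $c$ is a constant and $J=O(\log(1/\eps))$, both chosen below. If $n<T$, the players instead play $\nu$ throughout.

\paragraph{The main phase.}
Write $p=\sum_a\pi_au(a)$ for a distribution $\pi$ on $A\cap M$. List profiles greedily, choosing at step $m$ one that maximizes $m\pi_a$ minus its number of earlier occurrences. After each step these deficits sum to zero and exceed $-1$, so they are at most $|A|$ in absolute value. Reversing the first $n'$ terms gives a schedule $a^1,\dots,a^{n'}\in A\cap M$ with
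\begin{equation}\label{eq:schedule}
\sum_{t<\tau\le n'}u_i(a^\tau)\ge(n'-t)p_i-D_0\quad\text{for all }i,t,\qquad\text{where } D_0=|A|^2U .
\end{equation}
The players follow this schedule. The first player $i$ to depart from it is held to $w_i$ by pure actions through stage $n'$, and is minmaxed in the last $T$ stages. Here and below, ties between offenders are broken by index, and the punished player plays a fixed action.

\paragraph{The endgame.}
If nobody departs from the schedule, the players run a scheme of at most $J$ \emph{episodes}, starting from the state $z=(K,\dots,K)$. To allow finite precision, decisions depend on an approximation $\tilde z$, which may be any function of the history with $\|\tilde z-z\|_\infty\le1$. There are two kinds of episode.
\begin{itemize}
\item If $\tilde z_r>K$ for some $r$, take the least such $r$ and play the block $B_r=(\beta^1,\beta^2,\dots)$. If the realized actions of $i\in V$ are $a_i^1,a_i^2,\dots$, her \emph{score} is
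\[
\xi_i=\frac1{x_i^r}\sum_t\bigl(u_i(a_i^t,\beta^t_{-i})-u_i(\beta^t)\bigr).
\]
Then $z_r$ is replaced by $z_r-1-\sum_{i\in V}\xi_i$.
\item Otherwise, play the lottery of Lemma~\ref{lem:lottery} for one stage and replace $z$ by $z'(a)$.
\end{itemize}
A player is \emph{accused} as soon as she leaves her prescribed support. She is also accused if, at the end of a block, the sum of all her scores is below $-J/(2k)$. The scheme ends at the first accusation, or when $z=0$, or after $J$ episodes. After an accusation the accused player is minmaxed to the end of the game. In the other cases $\nu$ is played to the end.

\paragraph{The constants.}
Let $\ell$ be the greatest length of a block, and let $\Gamma=(\ell+2)U+D_0$. Increase $D$ so that always $|1+\sum_i\xi_i|\le D$. Choose $K_0\ge K_1+1$ such that $K_0q_0\ge D$ and $K_0x_i^1\ge\Gamma$ for all $i\in S_0$. Set $K=K_0+D+1$.

Every nonzero state that occurs has all coordinates at least $K_0$. Indeed, a block changes only a coordinate that exceeds $K-1$, and changes it by at most $D$. A lottery with outcome in $W$ decreases no coordinate, since $z_r/q-D\ge z_r+q_0z_r-D\ge z_r$. Lotteries are played only when $z\le K+1$ coordinatewise, so each raises $\sum_rz_r$ by at most a constant $\Lambda$. In particular, all states have size $O(J)$.

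At an episode boundary with $m$ stages of the game left, define the \emph{promise} $Q=m\,u(\nu)+P(z)$. If the constant $c$ is large enough, then
\begin{equation}\label{eq:promise}
Q_i\ge\Gamma\ \text{ for $i\in S$ whenever $z\ne0$},\qquad Q_i=0\ \text{ for }i\notin S .
\end{equation}
For $i\in S_0$ this follows from the choice of $K_0$. For $i\in S\setminus S_0$ it follows from $u_i(\nu)>0$, $m\ge(c-\ell)J$ and $|P_i(z)|=O(J)$, where the last constant does not depend on $c$. Let $Q^0$ be the initial promise.

\paragraph{If promises were kept.}
Fix a player $i$ and let the others comply. If she leaves a prescribed support during the scheme, her \emph{nominal payoff} is her actual endgame payoff. Otherwise it is her payoff during the scheme plus the promise $Q_i$ at its end. We claim that her expected nominal payoff is at most $Q_i^0$, with equality if she stays within the supports.

Suppose first that she stays within them. If $i\in V$, her expected $\bar u$-payoff in block $B_r$ is $x_i^r(1+\E\xi_i)$. The other players' scores have mean zero, so $P_i(z)$ falls in expectation by the same amount. If $i\notin V$, both quantities are zero by~\eqref{eq:outside}. Lemma~\ref{lem:lottery}(a) gives the same balance for a lottery. So her accumulated payoff plus $Q_i$ is a martingale over the episodes, which proves the equality.

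Now consider the first moment at which she would leave a support. If $i\notin S$, this yields at most $0$ from then on, while complying yields nominal payoff $0$. If $i\in S$, it yields at most $U$. By~\eqref{eq:promise} and the martingale property, complying from then on yields at least $\Gamma$ at a lottery, and at least $\Gamma-\ell U$ within a block. Both are at least $U$, and the claim follows.

\paragraph{Promises are rarely broken.}
Whatever $i$ does, the running score of a complying player is a martingale over at most $\ell J$ stages, with bounded increments. By Azuma's inequality, a complying player is accused with probability $2^{-\Omega(J)}$.

Suppose that $J$ episodes pass with no accusation and end with $z\ne0$. If $m'$ of them are lotteries, then
\[
0<\sum_rz_r\le\kappa K-(J-m')+J/2+\Lambda m' .
\]
Hence $m'=\Omega(J)$ for large $J$. If $i\in V$, or if $i$ complies, each lottery cancels the debt with conditional probability at least $q_0$. In these cases the event has probability $2^{-\Omega(J)}$.

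We compare the promise to $i$ with her actual expected continuation payoff, in each case where the scheme ends without her leaving a support.
\begin{itemize}
\item If it ends with $z=0$, she gets at most $m\,u_i(\nu)=Q_i$, with equality if she complies.
\item If she alone is accused, she gets at most $0\le Q_i$.
\item If it runs out of episodes with no accusation and $i\notin V$, she gets at most $m\,u_i(\nu)=Q_i$.
\item All other cases have total probability $2^{-\Omega(J)}$, and the discrepancy in them is $O(J)$.
\end{itemize}
If she complies, the first case has probability $1-2^{-\Omega(J)}$. So in the endgame every strategy earns at most $Q_i^0+2^{-\Omega(J)}$, and complying earns at least $Q_i^0-2^{-\Omega(J)}$.

\paragraph{Deviations in the main phase.}
Suppose $i$ first departs from the schedule at stage $t$. If $i\in S$, she earns at most $U+(n'-t)w_i$ from that stage on. By~\eqref{eq:schedule} and~\eqref{eq:promise}, the rest of the schedule together with $Q_i^0$ is worth at least $-U+(n'-t)p_i-D_0+\Gamma$, which is no smaller. If $i\notin S$, then $0\le w_i\le b_i(a^t)=0$. She earns at most $0$, which is the value of the rest of the schedule together with $Q_i^0$.

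Thus no deviation gains more than $2^{-\Omega(J)}$ in total. This is at most $\eps/2$ for a suitable $J=O(\log(1/\eps))$. At every history, the strategies are pure outside the last $T$ stages. Appendix~\ref{app:coins} implements them by small circuits with $O(T+\log(1/\eps))$ coins, at an additional error of $\eps/2$.

If $G$ is only weakly frugal, take $p\ge0$ and minmax a player who departs from the schedule immediately. The analysis is the same with $0$ in place of $w_i$. On the equilibrium path the strategies are still pure outside the last $T$ stages.
\end{proof}

\subsection{A Linear Lower Bound for All Other Games}
\begin{theorem}\label{thm:lower}
If $G$ is not frugal, there are $\delta,C>0$ such that, for all large $n$, every $n^{-C}$-Nash equilibrium $\sigma$ of $G^n$ has $H^*(\sigma_i)>\delta n$ for some $i$. If $G$ is not weakly frugal, the same holds with $\bar H_i(\sigma)$ in place of $H^*(\sigma_i)$.
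\end{theorem}

We isolate the consequences of equilibrium that the proof uses, since we need them again for efficient players. Let $H(\alpha)=\sum_jH(\alpha_j)$. Every Lipschitz function $f$ of the stage profile satisfies
\begin{equation}\label{eq:pure}
|\E_{a\sim\alpha}f(a)-f(\alpha)|=O(H(\alpha)).
\end{equation}
To see this, compare both terms with the value of $f$ at the most likely pure profile, and use $1-\max_{a_j}\alpha_j(a_j)\le H(\alpha_j)$. In particular, $b_i(\alpha)\ge w_i-C_0\sum_{j\ne i}H(\alpha_j)$ for some constant $C_0$.

Given $\sigma$, let $R_i(t)=\E\sum_{\tau\ge t}u_i(\alpha^\tau)$, with $R_i(n+1)=0$. We call $\sigma$ \emph{$\eta$-stable} if, for all $i$, all $t\le n$ and all $\gamma\in\RR$,
\begin{align}
\E\, b_i(\alpha^t)&\le R_i(t)+\eta,\label{eq:s1}\\
\tfrac12\E\, d_i(\alpha^t)&\le\sum_{\tau>t}\E\,|u_i(\alpha^\tau)-\gamma|+\eta .\label{eq:s2}
\end{align}
It is \emph{strongly $\eta$-stable} if in addition, for all $i$,
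\begin{equation}\label{eq:s3}
nw_i-C_0\sum_{j\ne i}H^*(\sigma_j)\le R_i(1)+\eta .
\end{equation}
Note that~\eqref{eq:s1} implies
\begin{equation}\label{eq:gap}
R_i(t)\ge-\eta\qquad\text{and}\qquad\E\, g_i(\alpha^t)\le R_i(t+1)+\eta .
\end{equation}

\begin{lemma}\label{lem:stable}
Every $\eps$-Nash equilibrium of $G^n$ is strongly $n\eps$-stable.
\end{lemma}
\begin{proof}
Let $i$ follow $\sigma_i$ before stage $t$ and play a stage best response from then on. She earns $\E\,b_i(\alpha^t)$ at stage $t$ and at least $0$ at every later stage. This gives~\eqref{eq:s1}. For $t=1$, summing the lower bound on $b_i$ above along the resulting play gives~\eqref{eq:s3}.

For~\eqref{eq:s2}, let her follow $\sigma_i$ except at stage $t$. There she draws two independent actions from $\alpha_i^t$ and plays the better one against $\alpha^t_{-i}$. If $Y,Y'$ are the payoffs of these actions against $\alpha^t_{-i}$, she gains $\frac12\E|Y-Y'|\ge\frac12\E\,d_i(\alpha^t)$ at this stage. The probability of each later history is multiplied by a factor in $[0,2]$. So her expected payoff at a stage $\tau>t$ changes by at most $\E|u_i(\alpha^\tau)-\gamma|$.
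\end{proof}

The next lemma replaces backward induction. Its induction runs over the players, so errors are compounded only a bounded number of times.

\begin{lemma}\label{lem:elim}
Let $\rho=\rho_{S^*,V^*}$. There is $c>0$ such that every $\eta$-stable profile with $\eta\le1$ satisfies $\E\,\rho(\alpha^t)=O(n^{2k}\eta^c)$ for all $t$.
\end{lemma}
\begin{proof}
We shrink a pair $(S,V)$ while keeping track of $\zeta=\max_t\E\,\rho_{S,V}(\alpha^t)$. Initially $(S,V)=(N,N)$ and $\zeta=0$. If a continuous semialgebraic $f$ vanishes on $M(S,V)$, then the inequalities of \L ojasiewicz and Jensen give $\E|f(\alpha^t)|=O(\zeta^{c'})$ for some $c'\in(0,1]$. Suppose that $(S,V)$ is not self-supporting. There are two cases.

First, some $u_i$ with $i\in V$ may equal a constant $\gamma$ on $M(S,V)$. Take $f=u_i-\gamma$. Then~\eqref{eq:s2} gives $\E\,d_i(\alpha^t)=O(n\zeta^{c'}+\eta)$, and we remove $i$ from $V$.

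Otherwise there is no witness. By separation from the open positive orthant of $\RR^S$, there is a nonzero $\mu\ge0$, supported on $S$, with $\mu\cdot u\le0$ on $M(S,V)$. Taking $f=\max\{\mu\cdot u,0\}$ gives $\mu\cdot R(t)\le O(n\zeta^{c'})$ for all $t$. Choose $i$ with $\mu_i>0$. Since every $R_j(t)\ge-\eta$, we get $R_i(t)\le O(n\zeta^{c'}+\eta)$. By~\eqref{eq:gap}, the same bound holds for $\E\,g_i(\alpha^t)$, and we remove $i$ from $S$.

Each step replaces $\zeta$ by $O(n\zeta^{c'}+\eta)$, and the choices depend only on $G$. After at most $2k$ steps the pair is self-supporting. It is then contained in $(S^*,V^*)$, so $\rho\le\rho_{S,V}$.
\end{proof}

\begin{proposition}\label{prop:stable}
There is a constant $C$ such that the first conclusion of Theorem~\ref{thm:lower} holds for all strongly $n^{-C}$-stable profiles, and the second holds for all $n^{-C}$-stable profiles, under the respective hypotheses on $G$.
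\end{proposition}
\begin{proof}
Take $\eta=n^{-C}$, with $C$ so large that the bound in Lemma~\ref{lem:elim} tends to zero. If $G$ is not frugal, the continuous function
\[
\Phi(\pi)=\E_{a\sim\pi}\,\rho(a)+\sum_i\max\{w_i-\E_{a\sim\pi}u_i(a),0\}
\]
has no zero on $\Delta(A)$, so its minimum is positive. Suppose that $H^*(\sigma_i)\le\delta n$ for all $i$. Let $\pi$ be the distribution of the action profile played at a uniformly random stage. By~\eqref{eq:pure} and Lemma~\ref{lem:elim}, the first term of $\Phi(\pi)$ is $O(\delta)+o(1)$. By~\eqref{eq:s3}, so is the second. This is a contradiction for small $\delta$ and large $n$.

If $G$ is not weakly frugal, replace $w_i$ by $0$ in $\Phi$. The bound on the first term uses only $\bar H_i(\sigma)\le\delta n$. The second term is $o(1)$ by~\eqref{eq:gap}.
\end{proof}

Theorem~\ref{thm:lower}, with exponent $C+1$, follows from Lemma~\ref{lem:stable} and Proposition~\ref{prop:stable}.

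\section{Low-Randomness Computational Nash Equilibria}
If one-way functions secure against polynomial-size circuits exist, every game has a computational Nash equilibrium with $n^\gamma$ coins, for any $\gamma>0$. The players repeat a stage equilibrium using pseudorandom bits~\cite{BF,HILL}. We now identify the games in which some hardness assumption is necessary.

\begin{theorem}\label{thm:comp}
Let $G$ be a finite game.
\begin{enumerate}
\item If $G$ is frugal, then for every $s(n)=\omega(\log n)$ its repeated game has a computational Nash equilibrium in which each player uses at most $s(n)$ coins. If $G$ is weakly frugal, the same holds for effective entropy.
\item If $G$ is not frugal and $\NP\subseteq\Ppoly$, then there is $\delta>0$ such that, in every computational Nash equilibrium and for all large $n$, some player uses more than $\delta n$ coins.
\item If $G$ has two players and is not weakly frugal, and almost one-way functions do not exist, then the conclusion of part~2 holds both for coins and for effective entropy.
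\end{enumerate}
\end{theorem}
\begin{proof}
Part~1 is Theorem~\ref{thm:upper} with $\eps=2^{-\min\{s(n),n\}/C}$.

For the other parts we verify the hypothesis of Proposition~\ref{prop:stable}. Suppose that one of the required inequalities fails with $\eta=n^{-C}$ for infinitely many $n$. We may assume that the player $i$ and the inequality are always the same. The stage $t=t(n)$ is built into the deviating circuit.

Given a history, the seeds of the complying players are independent. Each is uniform among the seeds consistent with its owner's past actions. Suppose for now that $i$ can sample from these distributions. With polynomially many samples she can estimate the others' next mixed actions to any inverse polynomial accuracy, except with probability $2^{-n}$. She can therefore approximately best respond. For the deviation that proves~\eqref{eq:s2}, she samples a second seed of her own at stage $t$. She compares the actions of her two seeds using the estimate, and continues with the better seed. This still multiplies the probability of each later history by a factor in $[0,2]$.

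The lower bounds on her gain in the proof of Lemma~\ref{lem:stable} then hold up to a loss that we can make smaller than $\eta/4$. If the samples are only approximately correct, with total statistical error $o(\eta/n)$, she loses a further $o(\eta)$. So she gains at least $\eta/2$ in total for infinitely many $n$, contradicting computational equilibrium. It remains to supply the samples.

In part~2, consistency of a seed with a history is checked by a polynomial-size circuit. Since $\NP\subseteq\Ppoly$, the sampler of~\cite{JVV} has polynomial-size circuits, and it works at every history that arises.

In part~3 only~\eqref{eq:s1} and~\eqref{eq:s2} are needed. By the minmax theorem, $i$ has a mixed action that guarantees $0$. For~\eqref{eq:s1}, she plays a close dyadic approximation of it after stage $t$. Both deviations now need samples only at the history $h^{t-1}$, which is distributed as in equilibrium. Apply~\cite{IL} to the function $f_n(r_1,r_2)=h^{t-1}$. With $m$ calls to the inverter the total statistical error is at most $m/p(n)$, which is $o(\eta/n)$ for a suitable polynomial $p$.
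\end{proof}

\section{Optimal Tradeoffs in Minmax Games}
We return to the class of games in \cite[Theorem~1]{HNU}. Taking $\eps=0$ and $I=\{i\}$ below recovers that theorem up to a constant factor.

\begin{theorem}\label{thm:rates}
Let $G$ be a minmax game. Let $I$ be a set of players, at least one of whom mixes in each Nash equilibrium of $G$. For large $n$ and $0\le\eps\le n^{-2}$, every $\eps$-Nash equilibrium $\sigma$ of $G^n$ satisfies
\[
\sum_{i\in I}\bar H_i(\sigma)=\Omega(\min\{n,\log\log(1/\eps)\}).
\]
If $G$ has two players, the sum is $\Omega(\min\{n,\log(1/\eps)\})$.
\end{theorem}

Let $b=\sum_ib_i$ and $g=\sum_ig_i$. In a minmax game $b$ vanishes wherever $g$ does, so $b\le Cg^c$ for some $c\in(0,1]$. With two players the exponent can be taken to be one, even in degenerate games.

\begin{lemma}\label{lem:linear}
In a two-player minmax game, $b\le Cg$ for some constant $C$.
\end{lemma}
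\begin{proof}
By compactness it suffices to prove this near each Nash equilibrium $(x^*,y^*)$. Let $X$ be the set of mixed actions $x$ of player~1 such that $x$ uses only best responses to $y^*$, and every action in $\supp y^*$ is a best response to $x$. This is a polytope containing $x^*$. For $x\in X$ the pair $(x,y^*)$ is an equilibrium. So $b_2$, which depends only on $x$, vanishes on $X$.

Let $(x,y)$ be close to $(x^*,y^*)$. A row that is not a best response to $y^*$ falls short against $y$ by at least a positive constant, so $x$ gives it probability $O(g_1)$. A column in $\supp y^*$ has probability bounded below under $y$, so it falls short against $x$ by $O(g_2)$. By Hoffman's bound, $x$ is within $O(g)$ of $X$, and hence $b_2=O(g)$. The argument for $b_1$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Let $\eta=n\eps\le\sqrt\eps$, and let $r_m=k\eta+\sum_iR_i(n-m+1)$ for $0\le m\le n$. By~\eqref{eq:gap}, $r_m\ge0$, and $\E\,g(\alpha^{n-m})\le r_m$ for $m<n$. Since $\sum_iu_i\le b\le Cg^c$, Jensen's inequality gives
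\[
r_0=k\eta,\qquad r_{m+1}\le r_m+Cr_m^c .
\]
If $c=1$, then $r_m\le(C+1)^mk\eta$. If $c<1$, then $r_m\le(C+1)^{1/(1-c)}(k\eta)^{c^m}$ as long as the earlier terms are at most $1$.

By compactness there are $\beta>0$ and $\theta\in(0,1)$ such that $g(\alpha)\le2\theta$ implies $\sum_{i\in I}H(\alpha_i)\ge\beta$. By Markov's inequality, each $m<n$ with $r_m\le\theta$ contributes at least $\beta/2$ to $\sum_{i\in I}\bar H_i(\sigma)$. There are $\Omega(\min\{n,\log\log(1/\eta)\})$ such $m$. With two players, Lemma~\ref{lem:linear} allows $c=1$, and there are $\Omega(\min\{n,\log(1/\eta)\})$ of them.
\end{proof}

Repeating a stage equilibrium costs entropy $O(n)$. Together with Theorem~\ref{thm:upper}, this shows that the two-player bound is tight for every frugal game to which it applies. The general bound is tight as well.

\begin{theorem}\label{thm:three}
There is a three-player minmax game with integer payoffs that has the following two properties. Players~1 and~2 use entropy at least $1$ in every stage equilibrium. For all $n$ and $0<\eps\le1/4$, the $n$-stage game has an $\eps$-Nash equilibrium whose strategies have entropy $O(\min\{n,\log\log(1/\eps)\})$.
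\end{theorem}
\begin{proof}
Player~1 chooses $m\in\{0,1,2\}$ and a penny $c_1\in\{\pm1\}$. Player~2 chooses $x\in\{0,1\}$ and a penny $c_2\in\{\pm1\}$. Player~3 chooses $y\in\{0,1\}$. With brackets denoting indicators, the payoffs are
\[
u_1=c_1c_2+2x+xy\,[m=1]+(x-y)[m=2],\qquad u_2=-c_1c_2-x\,[m\ne0],\qquad u_3=-y\,[m\ne0].
\]
The pennies enter additively, so both are uniform in every equilibrium. If $m\ne0$ has positive probability in an equilibrium, then $x=y=0$. If $m=0$ surely, then its optimality requires $\E x\,\E y\le0$ and $\E x\le\E y$, so again $x=0$. In either case all payoffs are $0$. Each player can guarantee $0$, so this is a minmax game.

Let $T=\lceil\log(2+\log(1/\eps))\rceil\ge2$. If $T>n$, repeat a stage equilibrium. Otherwise define $p_1=1$ and $p_{j+1}=p_j^2/2$, so that $p_j=2^{1-2^{j-1}}$. Player~1 always plays $m=0$. In the first $n-T$ stages, $(c_1,c_2)=(1,-1)$ and $x=y=1$. In stage $n-T+j$ the pennies are uniform, and $x$ and $y$ are independent bits of mean $p_j$. Once player~1 leaves her prescribed support, $x=y=0$ for the rest of the game. The rule for the pennies never changes. Every strategy has entropy at most $2T$.

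Players~2 and~3 get the largest payoff available against player~1's strategy at every stage. If player~1 deviates in the first phase, she gains at most $3$ at once. She then gets at most her prescribed payoff $1$ in each remaining stage of that phase, and she loses $\sum_j2p_j\ge3$ in the second phase. If she first leaves her support at stage $n-T+j$, she gains at most $p_j^2$. For $j<T$ she also loses at least $2p_{j+1}=p_j^2$. So her total gain is at most $p_T^2=2^{2-2^T}\le\eps$.
\end{proof}

\paragraph{Counting coins.}
The last construction uses very small probabilities, which cost little entropy but many coins. For coins and rational payoffs, the logarithmic rate is optimal with any number of players. So is the threshold $\omega(\log n)$ in Theorem~\ref{thm:comp}.

\begin{proposition}
Let $G$ be a minmax game with rational payoffs and no pure equilibrium. For large $n$ and $\eps\le n^{-2}$, an $\eps$-Nash equilibrium of $G^n$ with $s$ coins per player has $s=\Omega(\min\{n,\log(1/\eps)\})$. A computational Nash equilibrium with $s(n)$ coins per player has $s(n)=\omega(\log n)$.
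\end{proposition}
\begin{proof}
By Theorem~\ref{thm:rates} with $\eps=0$, there is $\delta>0$ such that no profile with $s\le\delta n$ coins per player is an exact equilibrium. Such a profile has a profitable pure deviation. Its total gain is a positive multiple of $2^{-ks}/Z$, where $Z$ is a common denominator of the payoffs before the shift. Hence $n\eps\ge2^{-ks}/Z$, which proves the first claim.

This deviation meets at most $2^{ks}$ plays, so it can be stored in a table of size $\mathrm{poly}(n,2^{ks})$. If $s(n)=O(\log n)$ along an infinite set of $n$, then on that set the deviation is efficient and gains an inverse polynomial amount.
\end{proof}

\appendix
\section{Constructing the Lottery}\label{app:lottery}
\begin{proof}[Proof of Lemma~\ref{lem:lottery}]
Fix a linear right inverse of $P:\RR^\kappa\to L$. It then suffices to specify $P(e(a))\in L$. For $i\notin V$, property~(a) follows from~\eqref{eq:outside}, so we check it only for $i\in V$.

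\paragraph{Case 1: a player $j\notin V$ mixes in some $\lambda\in M$.}
Her action serves as the coin. Fix $a_j^*\in\supp\lambda_j$ and let $W=\{a:a_j=a_j^*\}$, so that $0<q<1$. Put
\[
P(e(a))=-\frac1q\Bigl(\bar u(\lambda)+\sum_{i\in V}\frac{\bar u_i(a_i,\lambda_{-i})-\bar u_i(\lambda)}{x_i^1}\,x^1\Bigr).
\]
The event $W$ is independent of the actions of $V$. Given $a_i$, the summands of the other players have mean zero. Therefore $\E[P_i(z')\mid a_i]=P_i(z)-\bar u_i(a_i,\lambda_{-i})$, which is~(a). Property~(b) holds with $q_0=\min\{q,1-q\}$. Property~(c) holds because $\lambda$ and $e$ do not depend on $z$.

\paragraph{Case 2: the players outside $V$ play pure actions in every profile of $M$.}
We first find a single pure profile $a^*$ of these players that is an equilibrium among them against every profile of $V$. If $V=N$ there is nothing to find. Otherwise take a continuous path $\alpha_V(t)$, $t\in[0,1]$, through all pure profiles of $V$. Nash's map for the players outside $V$ is continuous in $t$ and in their profile. Its fixed points are their equilibria against $\alpha_V(t)$. Each of these, together with $\alpha_V(t)$, lies in $M$ because $V\subseteq S$, and so it is pure. On the connected set given by Browder's theorem the fixed point is therefore a constant $a^*$.

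Thus $a^*$ is an equilibrium against every pure profile of $V$, and by multilinearity against every mixed one. In particular $(\alpha_V,a^*)\in M$ for all $\alpha_V$.

If at most one player of $V$ had more than one action, a best response to $a^*$ would complete a pure equilibrium of $G$. So two players of $V$, say $1$ and $2$, each have two actions, which we label $0$ and $1$. Fix pure actions for the rest of $V$, and let the players outside $V$ play $a^*$. Let $W$ be the event that $(a_1,a_2)$ is $(0,1)$ or $(1,0)$.

Write $y=P(z)$. By the sign condition in Lemma~\ref{lem:blocks}, $|y_1|$ and $|y_2|$ are as large as we wish once $K_1$ is large. Suppose that player~2 plays $0$ with probability $\theta$ and $1$ otherwise. Let $f_0(\theta)$ and $f_1(\theta)$ be the $\bar u_1$-payoffs of player~1's two actions. We choose $\theta$ so that
\begin{equation}\label{eq:root}
\frac{y_1-f_0(\theta)}{1-\theta}=\frac{y_1-f_1(\theta)}{\theta}.
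\end{equation}
Equivalently, $\theta$ is a root of
\[
\psi(\theta)=(2\theta-1)y_1-\theta f_0(\theta)+(1-\theta)f_1(\theta).
\]
The last two terms form a fixed polynomial. For large $|y_1|$, the function $\psi$ has opposite signs at $1/3$ and $2/3$, and $|\psi'|\ge1$ between them. So it has a unique root in this interval. The root is Lipschitz in $y_1$ and can be approximated by bisection. We choose player~1's probability from $y_2$ in the same way. This defines $\lambda\in M$, and (b) and the bounds on $q$ hold with $q_0=1/3$.

Set $P(e(a))=-\bar u(\lambda)/q$. This is bounded independently of $z$, and (c) follows. On $W$ we have $P(z')=(y-\bar u(\lambda))/q$, which gives~(a) for the players who do not mix. For player~1, let $\gamma$ be the common value in~\eqref{eq:root}. Then
\[
y_1-\bar u_1(a_1,\lambda_{-1})=\gamma\Pr[W\mid a_1]\qquad\text{for }a_1\in\{0,1\}.
\]
Averaging over $a_1$ shows that $\gamma=(y_1-\bar u_1(\lambda))/q$, the value of $P_1(z')$ on $W$. This is~(a). Player~2 is symmetric.
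\end{proof}

\section{Implementation with Few Coins and Small Circuits}\label{app:coins}
We complete the proof of Theorem~\ref{thm:upper}. If $n<T$, replace $T$ by $n$ below.

\paragraph{Coins.}
In the frugal case the strategies mix only in the last $T$ stages. Each player draws a uniform integer seed from an interval of size $2^s$. She keeps a subinterval $I$ that contains the seed, initially the whole interval. To play a mixed action $\alpha_i$, she splits $I$ into consecutive pieces, one for each $a_i\in\supp\alpha_i$, whose sizes are within $2$ of $\alpha_i(a_i)|I|$. She plays the action whose piece contains her seed, and replaces $I$ by that piece.

By induction, the probability that her seed is consistent with a given history differs from its ideal value by at most $2T2^{-s}$. Consider either the profile itself or a pure unilateral deviation from it. The first $n-T$ stages are deterministic and are unaffected by the rounding. There are $|A|^T$ continuations, and the probability of each changes by at most $2kT2^{-s}$. So expected total payoffs change by at most
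\[
2kUT^2|A|^T2^{-s}.
\]
This is at most $\eps/8$ for some $s=O(T+\log(1/\eps))$. The rounded strategies still mix only in the last $T$ stages, so player $i$'s entropy is at most $T\log|A_i|$.

In the weakly frugal case, punishments that begin in the main phase use fresh coins, $O(\log(n/\eps))$ per stage. This changes a deviator's total payoff by at most $\eps/8$. These punishments never occur on the equilibrium path, so the effective entropy is at most $T\log|A_i|$.

\paragraph{Circuits.}
The schedule is built into the circuits, together with approximations of the finitely many real constants determined by $G$. A block translates the state by one of finitely many vectors. A lottery is played only when both $z$ and $\tilde z$ lie in $[K_1,K+1]^\kappa$, where its update is Lipschitz by Lemma~\ref{lem:lottery}(c). So each episode multiplies the numerical error by at most a constant, and adds one rounding error.

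Let $\tilde z$ be the state computed with $O(J+s)$ bits of precision, by the same procedure for all players. Then $\|\tilde z-z\|_\infty\le1$ throughout. The prescribed probabilities are obtained to within a small constant multiple of $2^{-s}$, which suffices for splitting the intervals. The resulting circuits have size polynomial in $n$ and $\log(1/\eps)$. \qed

\end{document}
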